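# Analysis of the edge recolouring chain on decompositions of a graph into forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse the Markov chain which recolours one edge at a time on the decompositions of a graph into $q$ forests. Such decompositions exist exactly when $q$ is at least the fractional arboricity $a$. For every fixed $\varepsilon\in(0,1]$ we prove that on all graphs with $q\ge(1+\varepsilon)a$ the chain mixes in time polynomial in $q$ and in the number $m$ of edges. No bound on the degrees or on $q$ is assumed. The exponent of $m$ is $O(\varepsilon^{-3}\log(2/\varepsilon))$, and an exponent of order $1/\varepsilon$ is necessary already for $q=2$ and planar graphs of bounded degree. For an arbitrary matroid the chain is irreducible as soon as $q>a$, and it mixes in quasi-polynomial time if $q\ge(1+\varepsilon)a$ with $\varepsilon$ fixed. At $q=a=2$ the symmetric exchange walk on pairs of complementary spanning trees can need exponential time.

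**Keywords:** forests, arboricity, Glauber dynamics, multicommodity flow, mixing time, matroid partition

## 1 Introduction

Let $G=(V,E)$ be a loop-free graph with $m$ edges, where parallel edges are allowed. By the theorem of Nash-Williams (1964), $E$ can be split into $q$ forests if and only if $q$ is at least the *fractional arboricity*

$$a=\max_{W\subseteq V,\ |W|\ge2}\frac{|E[W]|}{|W|-1}. \tag{1.1}$$

Here $E[W]$ is the set of edges inside $W$. Edmonds (1965) proved the same for partitions of a matroid with rank function $r$ into independent sets, with $a=\max_{S\ne\emptyset}|S|/r(S)$. We call an ordered partition of this kind a *colouring*. The simplest way to randomize a colouring is the Glauber dynamics $\mathfrak M_q$, which gives a random edge a random colour unless this closes a monochromatic cycle. We ask how many colours this chain needs in order to mix rapidly.

Decompositions into two trees are the main tool in the analysis of the edge exchange chain by Fehrenbach and Rüschendorf (2005). They route a multicommodity flow through such decompositions, along the paths of Cordovil and Moreira (1993), and use one tree as a code for the other. The uniform distributions on forests and on connected spanning subgraphs, which they left open, were later sampled by Anari, Liu, Oveis Gharan, and Vinzant (2019) and by Guo and Jerrum (2019). Here the decompositions themselves form the state space. They are not the bases of a matroid, so the theory of the basis exchange walk does not apply to them.

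Earlier work on local moves between decompositions has concentrated on connectivity in the case $q=a$. Then every colour class is a basis, and two elements have to be exchanged at once. For graphs, connectivity is due to Farber, Richter, and Shank (1985) and Blasiak (2008), and a polynomial bound on the diameter for all $q$ to Komarath and Rahul (2026). For matroids, connectivity was conjectured by White (1980) and disproved by Larson (2026).

On the algorithmic side, OpenAI (2026) and Chen and Liu (2026) gave randomized approximation schemes for the common bases of two matroids. These allow one to sample colourings for all $q\ge a$. They use larger state spaces, on which the constraints may be violated, and weights which the algorithm has to learn. Chen and Liu also prove rapid mixing on the common independent sets of all sizes, which in our setting are the partial colourings. These results give no bound for $\mathfrak M_q$. Indeed we shall see that $\mathfrak M_q$ can be irreducible and exponentially slow.

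Our main result is that any fixed proportion of spare colours suffices. Write $\tau(\delta)$ for the worst-case time to reach total variation distance $\delta$ from the uniform distribution. For every graph with $m\ge2$ edges, $0<\varepsilon\le1$ and $q\ge(1+\varepsilon)a$, we prove in Theorem 4.4 that

$$\tau(\delta)\le q\,m^{C\varepsilon^{-3}\log(2/\varepsilon)}\log(q/\delta), \tag{1.2}$$

where $C$ is an absolute constant. Thus $\mathfrak M_q$ is rapidly mixing on simple planar graphs with four colours, on $K_n$ with $(\frac12+\varepsilon)n$ colours, and on graphs of bounded arboricity with one colour more than is necessary. We know of no earlier mixing bound for this chain in terms of the arboricity.

For general matroids we prove irreducibility whenever $q>a$ (Proposition 2.5). For $q\ge(1+\varepsilon)a$ we obtain the weaker bound $(mq)^{O(\varepsilon^{-1}\log m)}$ on the mixing time (Corollary 3.3). In section 5 we show that the exponent in (1.2) has to grow at least like $1/\varepsilon$, and that at $q=a=2$ the walk on the bases-cobases graph can be exponentially slow.

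The proof starts from a Poincaré inequality on partial colourings, which comes from the method of Chen and Liu. We transfer it to colourings by extending test functions, a form of comparison used by Diaconis and Saloff-Coste (1996). The extension colours a missing edge along an augmenting walk. That slack yields walks of logarithmic length is known; see Jerrum and Sinclair (1989) for matchings and Harris, Su, and Vu (2021) for forests.

Two further steps are needed. First, different extensions must be joined by moves of $\mathfrak M_q$. We do this by temporarily moving one edge of an exchange cycle out of the way (Lemma 2.4). Second, a walk must be coded at constant cost per step, although degrees, cycle lengths and $q$ are unbounded. We achieve this with random walks adapted to a weighting of the vertices that does not depend on the colouring (section 4).

## 2 Markov chain on colourings

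In sections 2 and 3, $M$ is a loop-free matroid on a linearly ordered set $E$ with $m\ge2$ elements, and $q>a$ is an integer. Let $\Omega$ be the set of colourings. A step of $\mathfrak M_q$ from $\sigma\in\Omega$ is as follows.

1) Draw $(e,c)\in E\times[q]$ uniformly.

2) If giving $e$ the colour $c$ yields a colouring, do so with probability $\frac12$. Otherwise stay at $\sigma$.

We call the elements of $E\times[q]$ *pairs*. They carry the matroid $M^q$, the direct sum of $q$ copies of $M$. A *partial colouring* is a map $\sigma:E\to\{0,1,\dots,q\}$ whose classes $I_c=\sigma^{-1}(c)$, $c\in[q]$, are independent. Its domain is $\operatorname{dom}\sigma=\{e:\sigma(e)\ne0\}$. We identify $\sigma$ with the independent set $\{(e,\sigma(e)):e\in\operatorname{dom}\sigma\}$ of $M^q$. Two partial colourings are *adjacent* if, as maps, they differ at exactly one element.

A pair $p\notin\sigma$ is *free* if $\sigma+p$ is independent. Otherwise $C(p)$ denotes the unique circuit of $\sigma+p$.

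**Definition 2.1** *An augmenting walk for $\sigma$ from $e_0$ is a sequence of pairs $p_i=(e_i,c_i)\notin\sigma$, $0\le i\le s$, with distinct $e_i$, such that $p_s$ is free and, for $i<s$, the pair $p_i$ is not free and*

$$x_{i+1}:=(e_{i+1},\sigma(e_{i+1}))\in C(p_i).$$

The element $e_0$ may be coloured or uncoloured.

**Lemma 2.2** *For every partial colouring and every $e\in E$ there is an augmenting walk from $e$ with at most $1+\log m/\log(q/a)$ pairs.*

**Proof:** Put $S_0=E$ and $S_{j+1}=\{e\in S_j:e\in\operatorname{cl}(I_c\cap S_j)\text{ for all }c\}$. Then

$$|S_j|\ge\sum_c|I_c\cap S_j|\ge q\,r(S_{j+1})\ge\frac qa\,|S_{j+1}|.$$

So each element has a level $j\le\log m/\log(q/a)$, defined by $e\in S_j\setminus S_{j+1}$. For such an element choose $c$ with $e\notin\operatorname{cl}(I_c\cap S_j)$. Then $c\ne\sigma(e)$, and either $(e,c)$ is free or its circuit contains an element of smaller level. In the second case we continue from that element. $\square$

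A walk has *no shortcuts* if $x_j\notin C(p_i)$ for $j>i+1$. For such a walk put

$$H_i=\operatorname{cl}(\sigma\setminus\{x_{i+1},\dots,x_s\})\quad(0\le i\le s),\qquad H_{s+1}=E\times[q].$$

These flats increase, and $p_i\in H_{i+1}\setminus H_i$. Adding the pairs one by one, we see that

$$J\subseteq H_i\text{ independent}\quad\Longrightarrow\quad J\cup\{p_i,\dots,p_s\}\text{ independent}. \tag{2.1}$$

**Lemma 2.3** *If $w$ is an augmenting walk for $\sigma$ from an uncoloured element $e$, then $\sigma\cup w$ contains a partial colouring with domain $\operatorname{dom}\sigma+e$.*

**Proof:** A shortest augmenting walk from $e$ consisting of pairs of $w$ has no shortcuts. Apply (2.1) to it with $i=0$ and $J=\sigma\setminus\{x_1,\dots,x_s\}$. $\square$

The next lemma uses a walk to carry out a cyclic exchange by single recolourings. Afterwards the elements of the walk that are not on the cycle get their old colours back.

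**Lemma 2.4** *Let $X\ne Y$ be partial colourings with the same domain. There are an element $z$ and a partial colouring $X'\subseteq X\cup Y$ with this domain such that $|X'\setminus Y|<|X\setminus Y|$ and the following holds. For every augmenting walk $w$ for $X$ from $z$, there is a path from $X$ to $X'$ of at most $2m$ single recolourings, all of whose states have this domain and are contained in $X\cup Y\cup w$.*

**Proof:** All circuits $C(\cdot)$ refer to $X$. If a pair of $Y\setminus X$ is free, one recolouring suffices.

Otherwise, since $Y$ is independent, the circuit of each pair of $Y\setminus X$ meets $X\setminus Y$. On the elements where $X$ and $Y$ differ, draw an arc $e\to e'$ if $(e',X(e'))\in C((e,Y(e)))$. This digraph has no loops and no sinks. Let $Z=(z_1,\dots,z_\ell)$ be a shortest directed cycle, with indices modulo $\ell$, and put $u_i=(z_i,X(z_i))$ and $v_i=(z_i,Y(z_i))$. Then

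$$u_j\in C(v_i)\iff j=i+1. \tag{2.2}$$

Replacing $u_{i+1}$ by $v_i$ therefore does not affect the other circuits $C(v_j)$. Hence the sets

$$X^{(j)}=(X\setminus\{u_{j+1},\dots,u_{\ell+1}\})\cup\{v_j,\dots,v_\ell\},\qquad1\le j\le\ell+1,$$

are independent, where $X^{(\ell+1)}=X$. Put $X'=X^{(1)}$, and let $z$ be any element of $Z$.

Given $w$, consider the augmenting walks which start in $Z$ and use only pairs of $w\cup\{v_1,\dots,v_\ell\}$. Choose a shortest one, $p_0,\dots,p_s$, and among the shortest prefer one which starts with some $v_i$. Rotate the indices so that it starts at $z_1$. By minimality it has no shortcuts, $e_1,\dots,e_s\notin Z$, and $x_j\notin C(v_i)$ for all $i$ and all $j\ge2$. So all $u_i$ and $v_i$ lie in $H_1$. There are two cases.

(A) $p_0\ne v_1$. If $s\ge1$, our preference gives $x_1\notin C(v_i)$ for all $i$. So all $u_i$ and $v_i$ lie in $H_0$. This also holds if $s=0$.

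(B) $p_0=v_1$. Then $s\ge1$, because $v_1$ is not free.

The path has three phases.

1. Give $e_s,\dots,e_1$, in this order, the colours $c_s,\dots,c_1$.
2. Give $z_1$ the colour $c_0$. Then give $z_\ell,\dots,z_2$, in this order, their colours in $Y$. In case (A) finally give $z_1$ its colour in $Y$.
3. Give $e_1,\dots,e_s$, in this order, their old colours.

Apart from $X$ and $X'$, the states of phases 1 and 3 arise from $X$ or $X'$ by replacing $x_i,\dots,x_s$ with $p_i,\dots,p_s$, for some $i\ge1$. They are independent by (2.1). The remaining states of phase 2 are $J_j\cup\{p_0,\dots,p_s\}$ for $2\le j\le\ell+1$, where

$$J_j=X^{(j)}\setminus\{u_j,x_1,\dots,x_s\}.$$

In case (A) we have $J_j\subseteq H_0$, and (2.1) applies. In case (B), (2.2) shows that $C(v_1)\subseteq X^{(j)}+v_1$. This circuit contains $x_1$, so $J_j+v_1$ is an independent subset of $H_1$. Again (2.1) applies.

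The length of the path is at most $2s+\ell+1\le2m$. $\square$

**Proposition 2.5** *For every loop-free matroid and every $q>a$, the chain $\mathfrak M_q$ is ergodic with uniform stationary distribution. Its transition graph has diameter at most $2m^2$.*

**Proof:** The chain is lazy and symmetric. By Lemmas 2.2 and 2.3, $\Omega\ne\emptyset$. Any two colourings are joined by at most $m$ applications of Lemma 2.4. $\square$

## 3 Bounding the mixing time of $\mathfrak M_q$

Say that two adjacent partial colourings have *deficit* $k$ if $k$ is the larger of their numbers of uncoloured elements. For a real function $F$ on the partial colourings put

$$\mathcal D_k(F)=\sum_{\{\sigma,\sigma'\}\text{ of deficit }k}(F(\sigma)-F(\sigma'))^2.$$

The Dirichlet form of $\mathfrak M_q$ is $\mathcal D_0/(2mq|\Omega|)$.

**Lemma 3.1** *Let $\bar F$ be the mean of $F$ on $\Omega$. For every $\theta\in(0,1]$,*

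$$\sum_{\sigma\in\Omega}(F(\sigma)-\bar F)^2\le3\sum_{k\ge0}\theta^{k-1}\mathcal D_k(F).$$

Inequality (3.1) below is a special case of Theorem 1.14 of Chen and Liu (2026). For completeness we prove it by their Bochner method.

**Proof:** Put $\zeta=1/(2mq)$ and $\kappa=\theta\zeta$, and define $t>0$ by $\kappa=t/(1+t)$. For an independent set $S$ of $M^q$, let $S_e$ be its set of colours at $e$. Put

$$\mu(S)=\zeta^{|S|},\qquad\nu(S)=\prod_e(t+|S_e|),\qquad\rho=\mu\nu.$$

For a function $h$ on these sets write $\nabla_uh(S)=h(S+u)-h(S)$ and

$$\mathcal E(h)=\sum_S\sum_{u\text{ free for }S}\mu(S+u)\nu(S)(\nabla_uh(S))^2.$$

We claim that

$$\kappa\min_{x\in\mathbb R}\sum_S\rho(S)(h(S)-x)^2\le\mathcal E(h). \tag{3.1}$$

The self-adjoint operator of $\mathcal E$ on $L^2(\rho)$ is $\mathcal Lh=A_--A_+$, where

$$A_+(S)=\zeta\sum_{u\text{ free}}\nabla_uh(S),\qquad A_-(S)=\sum_{u\in S}\frac{\nu(S-u)}{\nu(S)}\nabla_uh(S-u).$$

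Let $\sum^*$ denote summation with weight $\mu(S+u+v)\nu(S)$ over all $S$ and all ordered choices of distinct $u,v\notin S$ such that $S+u+v$ is independent. In such a sum write $d_u=\nabla_uh(S)$ and $d'_u=\nabla_uh(S+v)$, and define $d_v,d'_v$ symmetrically.

Two free pairs cannot be added together exactly when they are parallel in $M^q/S$. The terms of $A_+(S)^2$ that belong to one parallel class form a square. Dropping these terms gives

$$\|A_+\|^2\ge\sum\nolimits^*d_ud_v.$$

In $A_-(S)^2$, the coefficient for $u,v$ at different elements is $\nu(S-u-v)/\nu(S)$. Now fix $e$ with $|S_e|=j\ge2$. Put

$$\beta=\frac{t+j-1}{t+j},\qquad\beta'=\frac{t+j-2}{t+j}.$$

Then $\beta^2\ge\beta'\ge\kappa\beta$. So for any numbers $b_u$ indexed by the pairs of $S$ at $e$,

$$\beta^2\Big(\sum_ub_u\Big)^2\ge\beta'\sum_{u\ne v}b_ub_v+\kappa\beta\sum_ub_u^2.$$

For $j=1$ this holds as well, since then $\beta=\kappa$ and there are no mixed terms. Therefore

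$$\|A_-\|^2\ge\kappa\,\mathcal E(h)+\sum\nolimits^*d'_ud'_v.$$

Direct expansion gives $\langle A_+,A_-\rangle=\sum^*d'_ud_v$. By symmetry in $u$ and $v$, and because $d'_u-d_u=d'_v-d_v$, we obtain

$$\|\mathcal Lh\|^2\ge\kappa\,\mathcal E(h)+\sum\nolimits^*(d'_u-d_u)^2.$$

So every nonzero eigenvalue of $\mathcal L$ is at least $\kappa$. The kernel consists of the constants, and (3.1) follows.

Let $\sigma_S(e)=\min S_e$, with value $0$ if $S_e$ is empty, and take $h(S)=F(\sigma_S)$. On the left of (3.1) keep only the sets $S\in\Omega$. Each has weight $(\zeta(1+t))^m$. On the right, a nonzero term belongs to the adjacent states $\sigma_S$ and $\sigma_{S+u}$. These two states determine $u$, and they determine which of them is $\sigma_S$. If $\sigma$ has $k$ uncoloured elements, then $t+1+j\le(1+t)2^j$ gives

$$\sum_{S:\,\sigma_S=\sigma}\zeta\rho(S)\le\zeta\,t^k(\zeta(1+t))^{m-k}(1+2\zeta)^{mq}\le3\zeta\,\theta^k(\zeta(1+t))^m.$$

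Dividing by $\kappa(\zeta(1+t))^m$ proves the lemma. $\square$

Suppose now that for every partial colouring and every element we are given a distribution on the augmenting walks from that element. All walks below are drawn from these distributions. The choices in Lemmas 2.3 and 2.4 are made by fixed rules.

**Extension of functions:** For $\sigma\notin\Omega$, draw a walk from the first uncoloured element, and let $\sigma^+$ be the result of Lemma 2.3. We extend a function $F$ on $\Omega$ recursively by

$$F(\sigma)=\mathbb E\,F(\sigma^+). \tag{3.2}$$

**Construction of the multicommodity flow:** There is one commodity for any two adjacent states of deficit $k+1\ge1$. Name them $(\sigma,\sigma')$ so that $\operatorname{dom}\sigma\subseteq\operatorname{dom}\sigma'$. Let $g$ be the element where they differ, and let $e$ be the first uncoloured element of $\sigma$.

Put $X=\sigma^+$, using a walk $w_1$. If $g=e$, put $Y'=\sigma'$ and $w_2=\emptyset$. Otherwise $e$ is also the first uncoloured element of $\sigma'$, and we put $Y'=(\sigma')^+$, using a walk $w_2$. Let $Y$ be the restriction of $Y'$ to $\operatorname{dom}X$. It is equal or adjacent to $Y'$.

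Repeated use of Lemma 2.4 gives states $X=X_0,X_1,\dots$, which reach $Y$ after at most $m$ rounds. In round $i$ we draw a walk $w_{3,i}$ for $X_i$ and follow the path of the lemma to $X_{i+1}$. If there is no round $i$, we put $w_{3,i}=\emptyset$. Finally we step to $Y'$ if $Y'\ne Y$, and erase loops. This gives a random path from $X$ to $Y'$ with at most $3m^2$ steps, all of deficit $k$.

Every state of the path with $k$ uncoloured elements has domain $\operatorname{dom}\sigma+e$ and is contained in one of the sets

$$\Lambda_i=\sigma\cup\sigma'\cup w_1\cup w_2\cup w_{3,i},\qquad0\le i<m. \tag{3.3}$$

We call $\varrho\ge1$ a *congestion bound* if for every partial colouring $\xi$ and every $i$

$$\sum_{(\sigma,\sigma'):\ \operatorname{dom}\sigma+e=\operatorname{dom}\xi}\mathbb P(\xi\subseteq\Lambda_i)\le\varrho. \tag{3.4}$$

**Theorem 3.2** *If $\varrho$ is a congestion bound, then for all $\delta\in(0,1)$*

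$$\tau(\delta)\le\big\lceil72\,m^4q\varrho\,(m\log q+\log\delta^{-1})\big\rceil.$$

**Proof:** By (3.2), $F(\sigma)-F(\sigma')=\mathbb E[F(X)-F(Y')]$. By the Cauchy–Schwarz inequality, the square of this difference is at most $3m^2$ times the expected sum of the squared increments along the path.

A given step of deficit $k$ has an end $\xi$ with exactly $k$ uncoloured elements. By (3.4), the probabilities that the commodities use this step sum to at most $m\varrho$. Hence

$$\mathcal D_{k+1}(F)\le K\mathcal D_k(F),\qquad K=3m^3\varrho.$$

Lemma 3.1 with $\theta=1/(2K)$ now gives $\sum_\Omega(F-\bar F)^2\le12K\mathcal D_0(F)$. The function on $\Omega$ was arbitrary, so the spectral gap $\gamma$ of $\mathfrak M_q$ is at least $1/(24mqK)$. For a lazy symmetric chain, $\tau(\delta)\le\lceil\gamma^{-1}\log(|\Omega|/\delta)\rceil$; see Levin and Peres (2017, Theorem 12.4). Finally $|\Omega|\le q^m$. $\square$

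**Corollary 3.3** *There is an absolute constant $C$ such that for every loop-free matroid with $m\ge2$ elements, $0<\varepsilon\le1$ and $q\ge(1+\varepsilon)a$,*

$$\tau(\delta)\le(mq)^{C\varepsilon^{-1}\log m}\log(2/\delta).$$

**Proof:** The walks of Lemma 2.2 have at most $L=O(\varepsilon^{-1}\log m)$ pairs. In a nonzero term of (3.4), $\sigma$ and $\sigma'$ agree with $\xi$ outside a set of at most $3L+1$ elements. So $\varrho=(m(q+1)^2)^{3L+1}$ is a congestion bound. $\square$

## 4 Augmenting walks in graphs and their coding

From now on $M$ is the cycle matroid of $G$, and $q\ge(1+\varepsilon)a$ with $0<\varepsilon\le1$. We delete isolated vertices, so that $n=|V|\le2m$. Put

$$\eta=\frac{\varepsilon}{20},\qquad b=(1+2\eta)a\le q,\qquad D=1+\eta^{-1/\eta},\qquad B=\lceil D/\eta\rceil.$$

For positive vertex weights $\omega$, define the weight of an edge $e=uv$ by $\omega(e)=\max\{\omega(u),\omega(v)\}$. The weight of a set is the sum of the weights of its members. Put

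$$\operatorname{out}(u)=\{e=uv:\eta\,\omega(v)\le\omega(u)\}.$$

The code will leave a vertex $u$ only along edges of $\operatorname{out}(u)$. We first choose weights for which these sets are small.

**Lemma 4.1** *There are weights $\omega:V\to[\eta/(2n),1]$ and numbers $\alpha(e,u)\ge0$, with $\alpha(e,u)+\alpha(e,v)=1$ for $e=uv$, such that*

(a) $\sum_{e\ni u}\alpha(e,u)\le b$ *for all $u$,*

(b) $|\operatorname{out}(u)|\le Dq$ *for all $u$,*

(c) $\sum_{u:\,e\in\operatorname{out}(u)}\alpha(e,u)\,\omega(u)\ge(1-\eta)\,\omega(e)$ *for all $e$.*

**Proof:** Integrating (1.1) over the level sets of a function $\varphi\ge0$ gives

$$\sum_{uv\in E}\min\{\varphi_u,\varphi_v\}\le a\sum_u\varphi_u. \tag{4.1}$$

As in matrix scaling, we minimize

$$\Phi(y)=\sum_{uv\in E}\log\big(\exp(-y_u)+\exp(-y_v)\big)+b\sum_uy_u$$

over $y\in[0,\infty)^V$. By (4.1), $\Phi(y)\ge(b-a)\sum_uy_u$, so a minimizer $y$ exists. For $e=uv$ put

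$$\alpha(e,u)=\frac1{1+\exp(y_u-y_v)},\qquad\omega(u)=\exp(-\eta y_u).$$

The first-order conditions give (a), with equality if $y_u>0$. For $e\in\operatorname{out}(u)$ we have $\alpha(e,u)\ge1/D$, so (b) follows from (a).

Let $e=uv$ and $d=y_u-y_v\ge0$. Then $\omega(e)=\omega(v)$, $e\in\operatorname{out}(v)$ and $\alpha(e,u)\le\exp(-d)$. If $e\in\operatorname{out}(u)$, the sum in (c) divided by $\omega(e)$ is

$$1-\alpha(e,u)(1-\exp(-\eta d))\ge1-\eta d\exp(-d)\ge1-\eta.$$

Otherwise it is $1-\alpha(e,u)\ge1-\eta^{1/\eta}\ge1-\eta$. This proves (c).

It remains to bound $\varphi=1/\omega$. By convexity, $\exp(\eta d)-1\le\eta(\exp(d)-1)$. Therefore

$$\alpha(e,u)\varphi_u+\alpha(e,v)\varphi_v\le(1+\eta)\min\{\varphi_u,\varphi_v\}.$$

At every vertex either $\varphi_u=1$ or (a) is an equality. With (4.1) we get

$$b\sum_u\varphi_u\le bn+\sum_u\varphi_u\sum_{e\ni u}\alpha(e,u)\le bn+(1+\eta)a\sum_u\varphi_u.$$

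Hence $\sum_u\varphi_u\le2n/\eta$. $\square$

These weights are now fixed. Let $\sigma$ be a partial colouring. Call $(u,c)$ *crowded* if more than $B$ edges of $\operatorname{out}(u)$ have colour $c$. By (b), at most $\eta q$ colours are crowded at any vertex.

Let $S\subseteq E$ and $c\in[q]$. The vertex set $W$ of a component of $(V,I_c\cap S)$ is *small* if for every $u\in W$ we have $\omega(u)>\eta\,\omega(W)$ and $(u,c)$ is not crowded. In this case $|W|<1/\eta$, and every edge $uv$ inside $W$ lies in both $\operatorname{out}(u)$ and $\operatorname{out}(v)$.

The colour $c$ is an *exit* of $e\in S$ if $e\in\operatorname{out}(u)$ for a vertex $u$ whose component in $(V,I_c\cap S)$ is small and does not contain the other end of $e$. An exit is different from $\sigma(e)$. Let $S'$ be the set of edges of $S$ with fewer than $\eta q$ exits.

**Lemma 4.2** *For every $\sigma$ and $S$ we have $\omega(S')\le\exp(-\eta)\,\omega(S)$.*

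**Proof:** Let $S^c$ consist of the edges of $S'$ for which $c$ is not an exit. Put

$$\ell_c(u)=\sum_{e\in S^c\cap\operatorname{out}(u)}\alpha(e,u),\qquad\ell(u)=\sum_{e\in S',\ e\ni u}\alpha(e,u).$$

Then $\ell_c(u)\le\ell(u)\le b$ and $\sum_u\omega(u)\ell(u)\le\omega(S')$. Each edge of $S'$ lies in at least $(1-\eta)q$ of the sets $S^c$. So Lemma 4.1(c) gives

$$(1-\eta)^2q\,\omega(S')\le\sum_c\sum_u\omega(u)\ell_c(u). \tag{4.2}$$

Fix $c$ and a component $W$ of $(V,I_c\cap S)$. Let $\omega_0$ be its least vertex weight, and put $\omega^-(W)=\omega(W)-\omega_0$. Root the component at a vertex of weight $\omega_0$, and assign to every other vertex its parent edge. This shows that the edges of the component have total weight at least $\omega^-(W)$. We claim that

$$\sum_{u\in W}\omega(u)\ell_c(u)\le\frac b{1-\eta}\,\omega^-(W)+\sum_{u\in W:\ (u,c)\text{ crowded}}\omega(u)\ell(u). \tag{4.3}$$

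If $\omega_0\le\eta\,\omega(W)$, this follows from $\ell_c\le b$. If $(u,c)$ is crowded for some $u\in W$, then the other vertices contribute at most $b\,\omega^-(W)$, and (4.3) follows again.

In the remaining case $W$ is small. By the definition of an exit, every edge counted in $\ell_c(u)$ with $u\in W$ lies inside $W$. Thus $\sum_{u\in W}\ell_c(u)\le|E[W]|\le b(|W|-1)$, and

$$\sum_{u\in W}\omega(u)\ell_c(u)\le b\sum_{u\in W}(\omega(u)-\omega_0)+b\,\omega_0(|W|-1)=b\,\omega^-(W).$$

This proves (4.3). Summing it over all components and colours, and using (4.2), we obtain

$$(1-\eta)^2q\,\omega(S')\le\frac b{1-\eta}\,\omega(S)+\eta q\,\omega(S').$$

Since $\eta\le1/20$ and $q\ge(1+20\eta)a$, it follows that

$$\omega(S')\le\frac{1+2\eta}{(1-4\eta)(1+20\eta)}\,\omega(S)\le\frac{\omega(S)}{1+9\eta}\le\exp(-\eta)\,\omega(S).\qquad\square$$

**Construction of the random walks:** Given $\sigma$, put $S_0=E$ and $S_{j+1}=(S_j)'$. By Lemmas 4.1 and 4.2, $S_L$ is empty for

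$$L=1+\lceil\eta^{-1}\log(2mn/\eta)\rceil.$$

The edges of $S_j\setminus S_{j+1}$ have *level* $j$.

Suppose that the walk has reached an edge $e_i$ of level $j$. Draw $c_i$ uniformly from the exits of $e_i$ with respect to $S_j$. There are at least $\eta q$ of them. If $(e_i,c_i)$ is free, stop.

Otherwise choose, by a fixed rule, a small component $W_i$ and a vertex $u_i\in W_i$ as in the definition of an exit. The cycle which $e_i$ closes in colour $c_i$ has a second edge with exactly one end in $W_i$. Let $e_{i+1}$ be the first such edge in the order of $E$. It has colour $c_i$ and leaves a component of $(V,I_{c_i}\cap S_j)$, so its level is less than $j$.

This produces an augmenting walk with at most $L$ pairs.

**Lemma 4.3** *For these walks, $\varrho=m^4B^{5N}$ is a congestion bound, where $N=\lceil4L/\eta\rceil$.*

**Proof:** Fix $\xi$ and $i$. Call $(\sigma,\sigma',\Lambda)$ *possible* if $(\sigma,\sigma')$ occurs in (3.4), $\xi\subseteq\Lambda$ and $\mathbb P(\Lambda_i=\Lambda)>0$. Since $|\xi|=|\sigma|+1=|\sigma\cup\sigma'|$, we have

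$$t:=|\Lambda\setminus\xi|=|\Lambda\setminus(\sigma\cup\sigma')|\le3L. \tag{4.4}$$

We bound the probability of a possible triple and then the number of such triples. The powers of $q$ in the two bounds will cancel by (4.4).

*Probability.* The set $\Lambda$ has at most five pairs at any edge: two from $\sigma\cup\sigma'$ and one from each walk. Draw the colours of $w_1$, $w_2$ and $w_{3,i}$ successively. At each draw the edge is determined by the past, and the colour is uniform on a set of size at least $\eta q$. If $\Lambda_i=\Lambda$, then there are at least $t$ draws, and each gives a pair of $\Lambda$. Hence

$$\mathbb P(\Lambda_i=\Lambda)\le\Big(\frac5{\eta q}\Big)^t. \tag{4.5}$$

*Sites.* We use the following labelled sets of pairs, which do not depend on any colouring. The *edge site* $e$ is $\{e\}\times[q]$. The *vertex site* $(u,c)$ is $\operatorname{out}(u)\times\{c\}$. Every site has at most $Dq$ pairs. A pair $(e,c)$ with $e=uv$ *points to* the three sites $e$, $(u,c)$ and $(v,c)$.

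For each possible triple fix an outcome of the three walks which produces it. Let $\mathcal S$ consist of the edge site $g$, the edge sites of all edges of these walks, and the vertex sites $(u,c_j)$ with $u\in W_j$ for all their nonfinal steps $j$. Then $|\mathcal S|\le1+3L(1+1/\eta)\le N$. We need three properties of $\mathcal S$.

(i) On edges whose site is not in $\mathcal S$, the sets $\sigma$, $\sigma'$, $\Lambda$ and $\xi$ agree. This follows from (3.3) and the condition on $\operatorname{dom}\xi$.

(ii) The sites of $\mathcal S$ together contain at most $2BN$ distinct pairs of $\Lambda$. Indeed, each vertex site is not crowded in one of the three partial colourings $\sigma,\sigma',X_i$ for which the walks were drawn. Each of these is contained in $\Lambda$ and misses at most $3L+1$ of its pairs. An edge site has at most $5\le B$ pairs of $\Lambda$. So the total is at most $BN+3(3L+1)\le2BN$.

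(iii) There are at most four edge sites in $\mathcal S$, the *roots*, from which all sites of $\mathcal S$ can be reached inside $\mathcal S$. Here a step leads from a site to any site pointed to by one of its pairs in $\Lambda$.

To prove (iii), take as roots $g$ and the last edges of the walks, and trace each walk backwards. The site $e_{j+1}$ contains $(e_{j+1},c_j)\in\Lambda$, which points to a site $(u,c_j)$ with $u\in W_j$. The edges of the tree on $W_j$ give pairs of $\Lambda$ of colour $c_j$. They lie in the vertex sites of both their ends, because $W_j$ is small. So we reach all sites $(u,c_j)$ with $u\in W_j$. Finally the site $(u_j,c_j)$ contains $(e_j,c_j)\in\Lambda$, which points to the site $e_j$.

*Coding.* Record the roots and put them in a queue. When a site is taken from the queue, reveal those of its pairs in $\Lambda$ which are not yet revealed. The pairs in $\xi$ are known to the decoder. For the others, record their number and their positions in the site. Then go through the newly revealed pairs in a fixed order. For each of their three pointers record a bit, which is $1$ if the site pointed to is in $\mathcal S$ and has not yet been queued. In that case queue it.

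By (iii) the process finds all of $\mathcal S$, and by (i) the record and $\xi$ determine $\Lambda$. For given $t$ the numbers of choices are as follows.

- The roots have at most $m^4$ choices.
- By (ii) the bits can be padded to a string of length $6BN$ with at most $N$ ones. There are at most $(17B)^N$ such strings.
- The recorded numbers sum to $t$, so they have at most $2^{N+t}$ choices.
- The positions have at most $(Dq)^t$ choices.
- By (i), $\sigma$ and $\sigma'$ remain to be specified on at most $3L+1$ edges. Given $\Lambda$, each has at most six values per edge, which leaves at most $36^{3L+1}$ choices.

Combining this with (4.5), the sum in (3.4) is at most

$$m^4(34B)^N\,36^{3L+1}\sum_{t=0}^{3L}(10B)^t\le m^4B^{5N},$$

since $B\ge40$ and $3L+1\le N$. $\square$

**Theorem 4.4** *There is an absolute constant $C$ with the following property. Let $G$ be a loop-free graph with $m\ge2$ edges and fractional arboricity $a$, let $0<\varepsilon\le1$, and let $q\ge(1+\varepsilon)a$ be an integer. Then for all $\delta\in(0,1)$ the mixing time of $\mathfrak M_q$ satisfies*

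$$\tau(\delta)\le q\,m^{C\varepsilon^{-3}\log(2/\varepsilon)}\log(q/\delta).$$

**Proof:** Write $a=|S|/r(S)$. By integrality $q\,r(S)\ge|S|+1$, so $q\ge(1+1/m)a$. Since the bound decreases in $\varepsilon$, we may assume $\varepsilon\ge1/m$. Then $L=O(\varepsilon^{-1}\log m)$ and $N=O(\varepsilon^{-2}\log m)$. Moreover $\log B=O(\varepsilon^{-1}\log(2/\varepsilon))$. Insert Lemma 4.3 into Theorem 3.2. $\square$

**Remark:** The partitions of $E$ into two connected spanning subgraphs are the colourings of the dual matroid with $q=2$. If $G$ is 5-edge-connected, deleting a set $S$ of edges leaves at most $1+2|S|/5$ components, so the dual matroid has $a\le5/3$. Moving one edge at a time between the two subgraphs therefore mixes in quasi-polynomial time. If $G$ is also planar, Theorem 4.4 applies to the dual graph and gives polynomial time. $\square$

## 5 Lower bounds

We use the following bottleneck estimate for a chain with uniform stationary distribution. Let $A$ contain half of the states, and let $\partial A$ be the set of states in $A$ from which the chain can leave $A$. Started uniformly in $A$, the chain leaves within $t$ steps with probability at most $t|\partial A|/|A|$. Hence

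$$\tau(1/4)\ge\frac{|A|}{4|\partial A|}. \tag{5.1}$$

**Theorem 5.1** *For all integers $h,d\ge1$ there is a simple planar graph of maximum degree at most $6$, with $m\le5h3^d$ edges and $(1+\frac1{44h})a\le2$, on which $\mathfrak M_2$ has*

$$\tau(1/4)\ge\tfrac1{24}(3/2)^{hd}.$$

*In particular, for every $0<\varepsilon\le1/44$ there are arbitrarily large such graphs with $(1+\varepsilon)a\le2$ and $\tau(1/4)\ge\frac1{24}m^{1/(528\varepsilon)}$. The case $d=1$ shows that the condition $q>a$ alone allows a mixing time exponential in $m$.*

**Proof:** We consider graphs with a distinguished *base* edge, and call the colours red and blue. Let $Z_1$ count the colourings in which the ends of the base are joined by a red path but by no blue path. Let $Z_2$ count those in which they are joined in both colours, and put $R=Z_2/Z_1$. If $A$ is the set of colourings with red base, then $|A|=Z_1+Z_2/2$ and $|\partial A|=Z_1$. So (5.1) gives $\tau(1/4)\ge R/8$.

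To *attach* $G$ to an edge $f$ of another graph, identify its base with $f$. For counting colourings, up to the factor $Z_1$, the edge $f$ is then red with weight $1$, blue with weight $1$, or of both colours with weight $R(G)$. We use two operations.

*Amplification.* Take a new base $uv$, vertices $x,y$ adjacent to both $u$ and $v$, and a vertex $w$ adjacent to $x$ and $y$. Attach $G$ to $wx$. If $wx$ has one colour, the colourings counted by $Z_1$ are those in which $uv$ is red and none of the paths $uxv$, $uyv$, $xwy$ is monochromatic. There are $8$ of them. If $wx$ has both colours, contracting it leaves $K_4$. This has $12$ colourings, all counted by $Z_2$. So the new ratio is at least $\frac32R$.

*Branching.* Take a 4-cycle $u,p,r,v$ with base $uv$, and attach a copy of $G$ to each of its other three edges. The new ratio is

$$\frac{2\big((1+R)^3-R^3\big)}{(2+R)^3-2(1+R)^3+R^3}=R+\frac1{3+3R}\ge\max\{R,\tfrac13\}.$$

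Let $G_0$ be a single edge. Obtain $G_{j+1}$ from $G_j$ by one branching followed by $h$ amplifications. Then $R(G_d)\ge\frac13(3/2)^{hd}$. The graphs are simple and planar, with degrees at most $6$. Their edge numbers satisfy $m_{j+1}=3m_j+6h+1$, so $m_d\le5h3^d$.

It remains to bound $a$. List the vertices of $G_d$ from the base outwards, in the order $x,y,w$ or $p,r$ within each operation. Every vertex has at most two earlier neighbours. Divide the vertices into classes. The first class consists of the ends of the base and the new vertices of the $h$ outermost amplifications. Each branching gives a further class. It consists of $p$, $r$ and the new vertices of the amplifications in the three attached copies, up to the next branchings.

A class has at most $9h+2\le11h$ vertices. Its first vertex has at most one earlier neighbour, and each of its other vertices has an earlier neighbour in the class.

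Let $W$ be a set of at least two vertices which meets $j$ classes. The first vertex of $W$ in each class has at most one earlier neighbour in $W$. Moreover, the first two vertices of $W$ together have at most one. Therefore

$$|E[W]|\le2(|W|-1)-\max\{1,j-1\}\le2(|W|-1)-\frac{|W|}{22h}.$$

So $a\le2-1/(22h)$, which gives the stated inequality.

For the second assertion take $h=\lfloor1/(44\varepsilon)\rfloor\ge1/(88\varepsilon)$ and $3^d\ge5h$. Then $m\le9^d$ and $(3/2)^d\ge m^{1/6}$. $\square$

If $E$ is the disjoint union of two spanning trees, then $\mathfrak M_2$ cannot move. The natural substitute exchanges a red and a blue edge, that is, it walks on the bases-cobases graph. This graph is connected, but it can have an exponentially small cut. The two orientations in the following proof were used by Bérczi, Mátravölgyi, and Schwarcz (2022) to study exchange distances.

**Proposition 5.2** *On the decompositions of the wheel with $n\ge3$ spokes into two spanning trees, every chain with uniform stationary distribution which recolours at most two edges per step has $\tau(1/4)\ge(2^n-2)/(4n^2)$.*

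**Proof:** Orient both trees towards the hub. Each rim vertex has two outgoing edges, one of which is its spoke. So the rim is a directed cycle, and each rim edge has the colour opposite to that of the spoke at its tail. Conversely, either direction of the rim, together with any nonconstant colouring of the spokes, gives a decomposition. Let $A$ be the set of the $2^n-2$ clockwise decompositions, and number the rim vertices clockwise.

Consider a step which leaves $A$. Let $x$ and $x'$ be the spoke colourings before and after it. If neither the rim edge $\{i,i+1\}$ nor the spoke at $i+1$ is recoloured, then $x_i=x'_{i+1}=x_{i+1}$. So $x$ changes colour at most twice around the rim. Hence $|\partial A|\le n(n-1)$, and (5.1) applies. $\square$

**Remark:** For graphs and small $\varepsilon$, the best exponent of $m$ lies between the orders $\varepsilon^{-1}$ and $\varepsilon^{-3}\log(2/\varepsilon)$. We have not determined it. We also do not know whether the bound of Corollary 3.3 can be made polynomial for all matroids. $\square$

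## References

Anari, N., K. Liu, S. Oveis Gharan, and C. Vinzant (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, pp. 1–12.

Bérczi, K., B. Mátravölgyi, and T. Schwarcz (2022). Weighted exchange distance of basis pairs. arXiv:2211.12750.

Blasiak, J. (2008). The toric ideal of a graphic matroid is generated by quadrics. *Combinatorica 28*, 283–297.

Chen, X. and K. Liu (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

Cordovil, R. and M. Moreira (1993). Bases-cobases graphs and polytopes of matroids. *Combinatorica 13*, 157–165.

Diaconis, P. and L. Saloff-Coste (1996). Walks on generating sets of Abelian groups. *Probab. Theory Related Fields 105*, 393–421.

Edmonds, J. (1965). Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards 69B*, 67–72.

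Farber, M., B. Richter, and H. Shank (1985). Edge-disjoint spanning trees: a connectedness theorem. *J. Graph Theory 9*, 319–324.

Fehrenbach, J. and L. Rüschendorf (2005). Analysis of Markov chain algorithms on spanning trees, rooted forests, and connected subgraphs. University of Freiburg.

Guo, H. and M. Jerrum (2019). A polynomial-time approximation algorithm for all-terminal network reliability. *SIAM J. Comput. 48*, 964–978.

Harris, D. G., H.-H. Su, and H. T. Vu (2021). On the locality of Nash-Williams forest decomposition and star-forest decomposition. In *Proceedings of the ACM Symposium on Principles of Distributed Computing*.

Jerrum, M. and A. Sinclair (1989). Approximating the permanent. *SIAM J. Comput. 18*, 1149–1178.

Komarath, B. and C. S. Rahul (2026). Polynomial exchange distance of basis sequences in graphic matroids. arXiv:2612.14264.

Larson, M. (2026). Counterexamples to two conjectures about matroids. arXiv:2607.02208.

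Levin, D. A. and Y. Peres (2017). *Markov Chains and Mixing Times* (2nd ed.). American Mathematical Society.

Nash-Williams, C. St. J. A. (1964). Decomposition of finite graphs into forests. *J. London Math. Soc. 39*, 12.

OpenAI (2026). Approximate counting of common bases of two matroids. Preprint, github.com/openai/math.

White, N. L. (1980). A unique exchange property for bases. *Linear Algebra Appl. 31*, 81–91.
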